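# Exact Convergence Criteria and Optimal Rates for State-Space Adaptive Gradient Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakrabarti and Chopra introduced a nine-parameter state-space model of adaptive gradient methods that contains AdaGrad, AdaBelief and their algorithm AdamSSM. They stated a sufficient condition for the gradient to vanish asymptotically. For the quadratic feedback functions used by these methods, we determine which members of the model converge on all smooth non-convex objectives, apart from one critical value of one gain. The criterion admits parameters that the earlier condition excludes, and it shows that the earlier condition is not sufficient. We then find the optimal worst-case exponent of the convergence rate. An extra pole-zero pair in the second-moment filter can enlarge the region of convergence, and a zero in the first-moment channel improves the exponent. Under Łojasiewicz inequalities we also prove exponential rates and convergence of the estimate to a single point. No stabilizing constant is added to the denominator.

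## 1 Introduction

We study adaptive gradient methods, in continuous time, for the smooth non-convex problem
$$\min_{x\in\mathbb R^d}f(x).\tag{1}$$
Write $g(t)=\nabla f(x(t))$. In the model of Chakrabarti and Chopra [1], each coordinate of $g$ drives a controller
$$\dot\mu_i=-\lambda_1\mu_i+\lambda_2g_i,\qquad \dot\zeta_i=\lambda_3(\nu_i-\zeta_i),\qquad \dot\nu_i=\lambda_4\zeta_i-\lambda_5\nu_i+\lambda_6\psi(g_i,\mu_i),\tag{2}$$
whose output moves the estimate:
$$\dot x_i=-\frac{v_i}{\alpha(t)},\qquad v_i=\frac{\lambda_7\mu_i+\lambda_8g_i}{\nu_i^{\,c}}.\tag{3}$$
Here $\mu(0)=\zeta(0)=0$, $\nu_i(0)>0$, and $\alpha$ is a bias correction. AdaGrad, RMSProp, Adam and AdamSSM use $\psi=g^2$, and AdaBelief [2] uses $\psi=(g-\mu)^2$. Exponents $c<1/2$ give partially adaptive methods [3]. Taking $\lambda_7,\lambda_8>0$ gives quasi-hyperbolic momentum [4].

Theorem 1 of [1] asserts that $g(t)\to0$ for objectives with bounded Hessian and a class of functions $\psi$ that includes $g^2$. Its parameter conditions are $c\lambda_5<2\lambda_1$ and, when $\lambda_7>0$, $\lambda_6<\lambda_2<1$. Rates of convergence are left open.

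That theorem needs a correction. Its proof claims that $\mu_i^2\nu_i^{-c}$ and its reciprocal are both integrable on $[0,\infty)$, which is impossible. We show that the conclusion also fails, for example for RMSProp and AdaBelief. Our proofs therefore use no result of [1].

### 1.1 Related work

Belotto da Silva and Gazeau [5] and Barakat and Bianchi [6] proved convergence of Adam-type equations with a constant $\epsilon>0$ in the denominator, for bounded trajectories or coercive objectives. They require the second-moment rate to be at most four times the momentum rate. We use their energy function.

The closest sharp result that we know is due to Huffman and Cohen [7]. For Adam with $\epsilon>0$ and gradient coordinates bounded by $K$, they replace the factor $4$ by $4(1+\epsilon/K^2)$ and construct a periodic orbit beyond it. Their construction raises a second moment while creating little momentum, and balances the energy gained against dissipation in other coordinates. One of our counterexamples adapts this idea. The convergence theorems in [5–7] treat a first-order filter with $c=1/2$ and rely on a denominator bounded away from zero.

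Gould and Tanaka [8] bound the updates of continuous-time Adam; Lemma 1 extends such bounds to (2). Bai et al. [9] obtain linear convergence of Adam on degenerate polynomials. Our passivity index follows [10]. Prescribing a trajectory and then fitting an objective to it is a familiar method, used for heavy-ball in [11]. The finite-length argument goes back to Łojasiewicz [12].

### 1.2 Our contributions

- We give a convergence criterion for (2)–(3) in terms of all its parameters (Theorem 1). It is necessary and sufficient for $\psi=(g-\beta\mu)^2$, except at one value of $\lambda_8$. Under a large enough gain $\lambda_8$, or when $\lambda_4=\lambda_5$, the restriction $c\lambda_5<2\lambda_1$ can be dropped.
- We prove rates of convergence and show that their exponents are optimal (Theorem 2).
- We prove exponential convergence on analytic objectives, however degenerate, when $\lambda_8>0$ and $c\ge1/2$. For $c<1/2$ we obtain trajectories of finite length. We also prove an exponential rate for AdamSSM under the Polyak–Łojasiewicz inequality. Theorem 3 gives the precise hypotheses.
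- We find the exact region of convergence of AdamSSM (Corollary 4).

## 2 The adaptive controller

This section introduces the quantities that appear in the criterion. All proofs are in the supplemental material. Throughout,
$$0<c<1,\quad \lambda_1,\lambda_2,\lambda_3,\lambda_6>0,\quad 0\le\lambda_4\le\lambda_5,\quad \lambda_7,\lambda_8\ge0,\quad \lambda_7+\lambda_8>0.$$
The function $\alpha$ is smooth and positive, and $|\alpha-1|+|\dot\alpha|$ decays exponentially. This covers the bias correction in [1].

**Assumption 1.** The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.** The function $\psi$ is locally Lipschitz, and $(g-\beta\mu)^2\le\psi(g,\mu)\le K(g^2+\mu^2)$ for some $K$ and some $\beta\in[0,\lambda_1/\lambda_2]$.

Put $\ell=\lambda_1-\beta\lambda_2\ge0$. Thus $\ell=\lambda_1$ for $\psi=g^2$, and $\ell=0$ for AdaBelief.

If $\lambda_4>0$, the transfer function from $\lambda_6\psi$ to $\nu_i$ is
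$$\frac{s+\lambda_3}{(s+\lambda_3)(s+\lambda_5)-\lambda_3\lambda_4}=\frac{A}{s+\rho}+\frac{1-A}{s+\rho'},\qquad 0\le\rho<\lambda_3<\rho',\tag{4}$$
where $A=(\lambda_3-\rho)/(\rho'-\rho)\in(0,1)$. If $\lambda_4=0$, set $\rho=\rho'=\lambda_5$ and $A=1$. In both cases $\rho=0$ exactly when $\lambda_4=\lambda_5$.

Now drive one coordinate of (2) in open loop by a continuous scalar input $g$, and let
$$Q_\theta=\int_0^T(g\mu+\theta g^2)\,\nu^{-c}\,dt.$$
The *passivity index* $\theta_*\in[0,\infty]$ is the infimum of the $\theta\ge0$ such that, for each $\nu(0)>0$, $Q_\theta$ is bounded below over all $g$ and $T$. We set $\theta_*\lambda_7=0$ when $\lambda_7=0$.

**Proposition 1.** *Let Assumption 2 hold.*

1. *If $c\lambda_5\le2\lambda_1$, then $\theta_*=0$.*
2. *If $c\rho<2\lambda_1$, then*
$$\theta_*\le\frac{\lambda_2(A^{-c}-1)^2}{4(A^{-c}+1)(2\lambda_1-c\rho)}.$$
3. *Let $\psi=(g-\beta\mu)^2$ and $\rho>0$. Suppose that $c\le\frac12$ and $c\rho\le\ell$, not both with equality. If $c\lambda_5>2\lambda_1$, then $\theta_*>0$.*

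**Remark 1.** We have $\lambda_5=A\rho+(1-A)\rho'$. This weighted mean of the two decay rates decides whether the controller can generate energy. The slower rate $\rho$ decides whether it can produce unbounded speed. A first-order filter does not separate these two roles.

## 3 Convergence of the general algorithm

Call (2)–(3) *convergent* if its solution is global and $g(t)\to0$ for every $d$, every $f$ satisfying Assumption 1, and every initial condition. Call $f$ *regular* if it is $C^\infty$, positive and bounded, has bounded Hessian, and attains its minimum. Regular objectives satisfy all the assumptions on $f$ in [1].

The criterion consists of a speed condition and a passivity condition.

**(C1)** One of the following holds:

- $c=\frac12$, $\lambda_8=0$ and $\rho<2\ell$;
- $c<\frac12$ and $c\rho\le\ell$;
- $c<\frac12$ and $\lambda_7=\beta=0$.

**(C2)** Either $c\lambda_5\le2\lambda_1$ or $\lambda_8>\theta_*\lambda_7$.

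**Theorem 1.** *Let Assumption 2 hold.*

*(a) If $\rho=0$, or if (C1) and (C2) hold, then (2)–(3) is convergent.*

*(b) Let $\psi=(g-\beta\mu)^2$, $\rho>0$ and $d\ge2$. Suppose that (C1) fails or that $\lambda_8<\theta_*\lambda_7$. Then, for every initial condition, there is a regular $f$ with $\limsup_{t\to\infty}\|g(t)\|>0$.*

By Proposition 1, the only case left open for $\psi=(g-\beta\mu)^2$ is $\lambda_8=\theta_*\lambda_7>0$. It cannot occur in the parameter range of [1].

**Theorem 2.** *Let Assumptions 1–2 hold, and define $p$ by the following table.*

| Parameters | $p$ |
|---|---|
| $\rho=0$ | $2$ |
| $\rho>0$, $\lambda_8>\theta_*\lambda_7$ | $2-2c$ |
| $\rho>0$, $\lambda_8=0$, $c\lambda_5<2\lambda_1$, $c\le\frac12$, $c\rho<\ell$ | $2+\dfrac{2c^2}{2-3c}$ |
| $\rho>0$, $\lambda_8=0$, $c\lambda_5<2\lambda_1$, $c<\frac12$, $c\rho=\ell$ | $4-2c$ |

*In each row the solution is global, and*
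$$\int_0^\infty\|g\|^p\,dt<\infty,\qquad \min_{t\le T}\|g(t)\|=o(T^{-1/p}).$$
*The exponent is optimal at every parameter value in the table. Specifically, let $\psi=(g-\beta\mu)^2$, $d\ge3$ and $\gamma>1/p$. Then some regular $f$ gives $\inf_{t\ge0}(1+t)^\gamma\|g(t)\|>0$.*

The second row does not require (C1), so its bound holds even when the gradient has rare spikes and no limit.

**Theorem 3.** *Let Assumptions 1–2 hold, with $\rho>0$ and $c\lambda_5<2\lambda_1$.*

*(a) Let $\lambda_8>0$, let $f$ be real-analytic, and suppose that $x(t)$ is bounded.*

- *If $c\ge\frac12$, then $f(x(t))$ converges exponentially fast, and $\int_t^\infty\|g\|^{2-2c}$ decays exponentially.*
- *If $c<\frac12$, and either $c\rho<\ell$ or $\lambda_7=\beta=0$, then $x(t)$ has finite length and converges to a critical point.*

*(b) Let $\lambda_8=0$, $c=\frac12$ and $\rho<2\ell$. If $\nabla^2f$ is Lipschitz and $f-\inf f\le C\|\nabla f\|^2$, then $f(x(t))-\inf f$ decays exponentially.*

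We record the consequences for some standard methods.

**Corollary 1 (AdaGrad-type methods).** *Under Assumptions 1–2, if $\lambda_4=\lambda_5$, then $g(t)\to0$ and $\min_{t\le T}\|g\|=o(T^{-1/2})$, whatever the other parameters are.*

**Corollary 2 (RMSProp and partially adaptive methods).** *Let $\psi=g^2$ and $0=\lambda_4<\lambda_5$. If $\lambda_7=0$, the system is convergent exactly when $c<\frac12$. If $\lambda_7>0$ and $c<\frac12$, it is convergent exactly when $c\lambda_5\le\lambda_1$.*

**Corollary 3 (AdaBelief).** *Let $\psi=(g-\mu)^2$, $\lambda_1=\lambda_2$, $\lambda_4<\lambda_5$, $\lambda_8=0$ and $c=\frac12$. For $d\ge3$ there is a regular $f$ with $\|g(t)\|\ge1$ for all $t\ge1$.*

Corollary 3 contradicts Corollary 3 of [1]. It concerns the model without $\epsilon$, and makes no claim about the implementation in [2], which uses $\epsilon>0$.

## 4 The AdamSSM algorithm

AdamSSM is the case $\psi=g^2$, $c=\frac12$, $\lambda_7=1$, $\lambda_8=0$, with
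$$\lambda_1=\lambda_2=b_1,\qquad \lambda_3=\lambda_6=b_2,\qquad \lambda_4=b_3,\qquad \lambda_5=b_2+b_3,$$
where $b_1,b_2,b_3>0$. The condition stated in [1] is $b_2<b_1<1$ and $b_2+b_3<4b_1$.

**Corollary 4.** *AdamSSM is convergent if and only if*
$$b_2+b_3\le4b_1\qquad\text{and}\qquad b_2<2b_1+\sqrt{2b_1b_3}.$$
*In the interior of this region, the optimal exponent in Theorem 2 is $p=3$, and Theorem 3(b) applies.*

As $b_3\to0$, the upper limit on $b_2/b_1$ tends to $2$. A suitable $b_3$ allows any ratio below $1+\sqrt5$. So the pole-zero pair enlarges the admissible range of $b_2$, although it leaves the exponent unchanged.

To improve the exponent, take $\lambda_8>0$ and $c$ slightly below $\frac12$. The system remains convergent, and its rate $T^{-1/(2-2c)}$ approaches $T^{-1}$.

## 5 Discussion and conclusions

Convergence in the model of [1] is governed by the speed and the passivity of the controller. The slow pole of the second-moment filter constrains the former. The mean decay rate and the gain $\lambda_8$ constrain the latter.

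Several questions remain open. We have not decided the case $\lambda_8=\theta_*\lambda_7>0$. For $\rho>0$, $\lambda_8=0$ and $c\lambda_5=2\lambda_1$, we decide convergence but give no rate. Assumption 2 covers every concrete algorithm in [1], though not every $\psi$ allowed there. Our counterexamples have unbounded trajectories, so coercive objectives may admit a larger region. All results concern exact gradients in continuous time.

## A Supplemental material

We drop the index $i$ when working with one coordinate. Constants in $\lesssim$ and $\asymp$ do not depend on time, and derivatives are taken almost everywhere. We use Barbalat's lemma: a uniformly continuous function whose integral over $[0,\infty)$ converges tends to zero.

Fix a smooth bump $\chi\ge0$ supported in $(0,1)$, with maximum $1$. Fix also a smooth nondecreasing step $\Theta$ that rises from $0$ to $1$ on $[0,1]$, with $\Theta'\ge1$ on $[\frac14,\frac34]$.

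### A.1 Estimates for the controller

Let $\dot n=-\rho n+\lambda_6\psi$ and $\dot m=-\rho'm+\lambda_6\psi$, with $n(0)=m(0)=\nu(0)$. By (4),
$$\nu=An+(1-A)m,\qquad 0<m\le n,\qquad An\le\nu\le n.\tag{5}$$
In particular $\nu>0$, and hence $\zeta\ge0$. Differentiating $S=\mu^2\nu^{-c}$ gives
$$2\lambda_2g\mu\nu^{-c}=\dot S+\Big(2\lambda_1+c\frac{\dot\nu}{\nu}\Big)S\ \ge\ \dot S+\Big(2\lambda_1-c\lambda_5+c\lambda_6\frac{\psi}{\nu}\Big)S.\tag{6}$$
With $u=g-\beta\mu$ and $\bar\lambda=\lambda_7+\beta\lambda_8$, we have
$$\dot\mu=-\ell\mu+\lambda_2u,\qquad v=(\bar\lambda\mu+\lambda_8u)\nu^{-c}.\tag{7}$$
Put $w=|\mu|n^{-c}$, $h=n^{1/2-c}$, $U=\sqrt{\psi/n}$ and $\kappa=\ell-c\rho$. Since $u^2\le\psi$,
$$|v|\lesssim\bar\lambda w+\lambda_8hU,\qquad \dot w\le-\kappa w+\lambda_2hU-c\lambda_6wU^2,\qquad \dot h=(\tfrac12-c)h(\lambda_6U^2-\rho).\tag{8}$$

**Lemma 1.** *Let $\rho>0$. Suppose that $c\le\frac12$ and $\kappa\ge0$, not both with equality. Then $\sup w\le C\sup h$. If both inequalities are strict and $r=\frac{2-2c}{1-2c}$, then also*
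$$\int_0^Tw^r\le C\int_0^T\mu^2n^{-c}.$$
*The constants depend only on the parameters.*

*Proof.* Recall that $w(0)=0$. If $\kappa>0$, maximizing over $U$ in (8) gives $\dot w\le-\kappa w+Ch^2/w$ where $w>0$. This proves the first claim in that case.

If $c<\frac12$, use $\lambda_2U\le(\frac12-c)\rho+CU^2$ to obtain
$$\dot w+\dot h\le(Ch-c\lambda_6w)U^2.$$
So $w+h$ cannot increase while it exceeds a fixed multiple of $\sup h$. This again proves the first claim.

For the second, let $\Phi=(w-h)_+$. Where $w>h$, (8) gives $\dot\Phi\le-\kappa w+Ch$. Choose $M\ge\max(2,2C/\kappa)$. Where $w\ge Mh$, we get $\frac d{dt}\Phi^r\le-\epsilon w^r$ for a fixed $\epsilon>0$. Where $w<Mh$, both $\frac d{dt}\Phi^r$ and $w^r$ are at most a constant times $w^2h^{r-2}=\mu^2n^{-c}$. Therefore
$$\tfrac d{dt}\Phi^r+\epsilon w^r\le C\mu^2n^{-c}.$$
Integrate, using $\Phi(0)=0$. ∎

**Lemma 2.** *Under the hypotheses of Lemma 1, let $\psi=u^2$. There is a constant $C_0$ with the following property for all $\theta\ge0$. If $Q_\theta<-C_0\theta$ for some input with $\nu(0)=1$, then some smooth periodic input has a periodic response along which $(g\mu+\theta g^2)\nu^{-c}$ has negative mean. Every response to that input approaches the periodic one exponentially.*

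*Proof.* The functional $Q_\theta$ is continuous in $g\in L^2(0,T)$ and in the initial state $(\mu,n,m)$ near $(0,1,1)$. So we may take the given input to be some $g_0\in C_c^\infty(0,T)$.

For small $\tau>0$, form one period from three consecutive pieces:

1. a pulse of duration $\tau$, proportional to $\chi(t/\tau)$, with $\lambda_6\int g^2=1$;
2. the input $g_0$;
3. zero input for a time $1/\tau$.

The equations for $\mu,n,m$ form a cascade of stable linear filters. Hence responses converge exponentially to a periodic one, on which $n>0$. The response from $(0,1,1)$ is bounded uniformly in $\tau$, and by Lemma 1 so is its $w$. Both bounds pass to the periodic response.

As $\tau\to0$, the periodic state tends to $(0,0,0)$ at the end of the third piece. The pulse has $\int|g|=O(\sqrt\tau)$, so the state tends to $(0,1,1)$ at the end of the pulse. The second piece therefore contributes $Q_\theta+o(1)$, and the third contributes $0$.

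On the pulse, $\int|g\mu|\nu^{-c}\lesssim\int w|g|\to0$. Moreover,
$$\lambda_6\int u^2n^{-c}=\Big[\frac{n^{1-c}}{1-c}\Big]+\rho\int n^{1-c}\longrightarrow\frac1{1-c}.$$
Since $g^2\le2u^2+2\beta^2\mu^2$, the pulse contributes at most $C_0\theta+o(1)$, where $C_0=2A^{-c}/(\lambda_6(1-c))$. The total is negative for small $\tau$. ∎

### A.2 Proof of Proposition 1

Part 1 follows by integrating (6).

For part 2, the identity in (6) also holds with $n$ in place of $\nu$. It gives
$$\int g\mu n^{-c}\ge k\int\mu^2n^{-c},\qquad k=\frac{2\lambda_1-c\rho}{2\lambda_2}.$$
Let $M=(A^{-c}+1)/2$. By (5), $|\nu^{-c}-Mn^{-c}|\le(M-1)n^{-c}$. Hence
$$\int g\mu\nu^{-c}\ge\int\big(Mk\mu^2-(M-1)|g\mu|\big)n^{-c}\ge-\frac{(M-1)^2}{4Mk}\int g^2\nu^{-c},$$
which is the stated bound.

For part 3, start from $\nu(0)=1$ with zero input. Then $\dot\nu(0)=-\lambda_5$, so $2\lambda_1+c\dot\nu/\nu<0$ on some interval $[0,T]$. For small $\epsilon$, this remains true for the input that produces $\mu=\epsilon\chi(t/T)$. The identity in (6) then gives $Q_0<0$.

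Apply Lemma 2 with $\theta=0$. The periodic mean stays negative for small $\theta>0$. For such $\theta$ we have $Q_\theta\to-\infty$ as $T\to\infty$, so $\theta_*>0$. ∎

### A.3 Proof of Theorem 1(a)

Normalize $\inf f=0$, so that $\|g\|^2\le2Lf$. Along a solution,
$$\alpha(t)f(x(t))+\int_0^tg\cdot v=\alpha(0)f(x(0))+\int_0^t\dot\alpha f.\tag{9}$$
If $f(x(t))$ is bounded on the maximal interval of existence, then so are $g$, $\mu$ and $\psi$. As $\nu\ge A\nu(0)e^{-\rho t}$, the solution is then global.

**The case $\rho>0$.** We first use only (C2). If $\lambda_8>0$, then $\lambda_8>\theta_*\lambda_7$ by (C2) and Proposition 1. Thus, for some $\epsilon>0$,
$$\int_0^tg\cdot v\ge-C+\epsilon\sum_i\int_0^tg_i^2\nu_i^{-c}.$$
If $\lambda_8=0$, then $c\lambda_5\le2\lambda_1$, and (6) gives $\int_0^tg\cdot v\ge0$.

In both cases, (9) and Grönwall's inequality bound $f(x(t))$. Then $n$ and $\int_0^tg\cdot v$ are bounded too. In each coordinate we obtain
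$$\int_0^\infty g^2\nu^{-c}<\infty\ \ \text{if }\lambda_8>0,\qquad \int_0^\infty\Big(2\lambda_1-c\lambda_5+\frac\psi\nu\Big)S<\infty\ \ \text{if }\lambda_8=0.\tag{10}$$

Now assume (C1) as well. By Lemma 1, $\bar\lambda w$ is bounded.

If $\lambda_8>0$, then $c<\frac12$, and the last equation in (8) bounds $\int_t^{t+1}h^2U^2$ uniformly in $t$. By (8) and Cauchy–Schwarz, $x$ and $g$ are uniformly continuous. By (10), $g\in L^2$, so $g\to0$.

If $\lambda_8=0$, then $\dot x$ is bounded and $g$ is Lipschitz in time. By (10), $\mu u\in L^2$, so $\mu u\to0$. Since $\ell>0$ and $\frac d{dt}\mu^2=-2\ell\mu^2+2\lambda_2\mu u$, we get $\mu\to0$. Barbalat's lemma gives $\dot\mu\to0$, and hence $g\to0$.

**The case $\rho=0$.** Here $n$ is nondecreasing. Put $\phi=\rho'mn^{-1-c}$. From
$$\tfrac d{dt}(mn^{-1-c})\le\dot n\,n^{-1-c}-\phi$$
we get $\int\phi\le(1+1/c)\nu(0)^{-c}$. Since $\dot\nu\ge-\rho'm$, the identity in (6) gives
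$$2\lambda_2g\mu\nu^{-c}\ge\dot S+2\lambda_1S-C\phi\mu^2.$$
Let $F(t)=\sup_{s\le t}f(x(s))$, so that $\|\mu\|^2\lesssim F$. Then (9) yields
$$f(x(t))+\sum_i\int_0^t(\lambda_7\mu_i^2+\lambda_8g_i^2)\nu_i^{-c}\lesssim1+\int_0^t\Big(|\dot\alpha|+\sum_i\phi_i\Big)F.$$
Grönwall's inequality bounds $F$, and hence the whole left side. As $\nu$ is bounded below, $\dot x\in L^2\cap L^\infty$.

Let $N=\max_in_i(T)$. We claim that $\int_0^T\|g\|^2\lesssim1+N^c$. This is immediate if $\lambda_8>0$. Otherwise $\int_0^T\|\mu\|^2\lesssim N^c$, and the claim follows by integrating
$$\lambda_2\|g\|^2=\tfrac d{dt}(\mu\cdot g)+\lambda_1\mu\cdot g-\mu\cdot\dot g,\qquad \|\dot g\|\le L\|\dot x\|.$$
By Assumption 2 and stability of the first-moment filter,
$$N\lesssim1+\int_0^T\|g\|^2\lesssim1+N^c.$$
So $N$ is bounded in $T$, and $g\in L^2$. Since $g$ is Lipschitz in time, $g\to0$. ∎

### A.4 Proof of Theorem 1(b)

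We design open-loop inputs and then realize them as gradients. Throughout this subsection, $\psi=u^2$.

**Lemma 3.** *Let $d\ge2$, and let $g$ be a smooth bounded vector input with output $v$. Suppose that:*

1. *$g$ is a constant positive multiple of $\mathbf e_1$ near $t=0$;*
2. *some unit vector $\mathbf e$ satisfies $\mathbf e\cdot v>0$ for $t>0$, $\int_0^\infty\mathbf e\cdot v=\infty$, and $\|v\|+\|\dot g\|\lesssim\mathbf e\cdot v$ for large $t$;*
3. *$\int_0^tg\cdot v$ is bounded.*

*Then there is a regular $f$ whose closed-loop trajectory satisfies $\nabla f(x(t))=g(t)$.*

*Proof.* Define $x(t)$ by (3). Choose orthonormal coordinates $(s,y)$ with $s=-\mathbf e\cdot(x-x(0))$. The path is a graph $\Gamma(s)=(s,\phi(s))$ over $s\ge0$. The functions $\phi$ and $G(s)=g(t(s))$ are smooth, with bounded first derivatives. Near $s=0$, $\phi$ is affine and $G$ is constant. Extend them smoothly to $s<0$, with $\phi$ affine and $G=0$ for $s\le-1$.

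The function $F(s)=\int_0^sG\cdot\Gamma'$ is bounded, by hypothesis 3 and integration by parts against $1/\alpha$. Writing $\Delta=\Gamma(s')-\Gamma(s)$, we have
$$\|G(s')-G(s)\|\lesssim\|\Delta\|,\qquad |F(s')-F(s)-G(s)\cdot\Delta|\lesssim\|\Delta\|^2.$$
Whitney's extension theorem [13, Ch. VI, §2.3] applies to bounded data on a closed set that satisfy these two inequalities. It gives a bounded function $f_0$ with Lipschitz gradient, smooth off $\Gamma$, with value $F$ and gradient $G$ on $\Gamma$.

To obtain smoothness on $\Gamma$, write $G=(G_s,G_y)$, put $\eta=y-\phi(s)$, and let $f_1=F(s)+G_y(s)\cdot\eta$. Then
$$\nabla f_1=(G_s+G_y'\cdot\eta,\ G_y),$$
so $f_1$ has the same value and gradient as $f_0$ on $\Gamma$.

Choose a smooth function $0<\delta(s)\le1$ with $|\delta'|,|\delta''|\le1$ and $\delta(\|G''\|+\|\phi''\|)\le1$. A locally finite sum of small bumps will do. On the tube $\|\eta\|\le\delta$, the Hessian of $f_1$ is bounded, and
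$$|f_1-f_0|\lesssim\delta^2,\qquad \|\nabla f_1-\nabla f_0\|\lesssim\delta.$$
Let $\xi$ be a smooth cutoff supported in the unit ball and equal to $1$ near $0$. The first and second derivatives of $\xi(\eta/\delta)$ are $O(\delta^{-1})$ and $O(\delta^{-2})$. Hence
$$f=f_0+\xi(\eta/\delta)(f_1-f_0)$$
is smooth and bounded, with bounded Hessian.

Subtract a large compactly supported bump away from $\Gamma$, so that the minimum is attained. Then add a constant to make $f$ positive. By uniqueness for (2)–(3), the closed-loop trajectory is $x(t)$. ∎

The inputs below are specified for $t\ge1$, through $g$, $u$ or $\mu$. We complete them smoothly on $[0,1]$ so that hypothesis 1 holds and $g_1>0$ there, keeping nonnegative inputs nonnegative. Any positive value of $\mu_1(1)$ can be reached in this way. Asymptotic relations refer to large $t$.

For $\rho>0$, let $\gamma_0=\frac1{10}\min(1,\lambda_1,\rho)$. A *carrier* is a scalar input $g=B(t)(2+\sin t)$, where $B>0$ is smooth and bounded and $|\dot B|\le\gamma_0B$. It satisfies
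$$\mu\asymp B,\qquad \nu\asymp B^2,\qquad v\asymp B^{1-2c},\qquad gv\asymp B^{2-2c},\qquad |\dot g|\lesssim B\lesssim v.\tag{11}$$
Indeed, variation of constants gives $\mu\asymp B$ and $\nu\lesssim B^2$. For the lower bound on $\nu$, use the identity
$$\dot u+\lambda_1u=\dot g+\ell g.$$
Its right side is at least $B/5$ on $J_j=[2\pi j-1,2\pi j+1]$. Testing against a bump on any subinterval of length $\frac12$ gives $\int_{J_j}u^2\gtrsim B(2\pi j)^2$. Hence $\nu\gtrsim B^2$, and the other relations follow.

This lower bound needs the carrier form on only one such subinterval of each $J_j$. It therefore survives the short, sparse modifications made below.

**Step 1: a fast coordinate produces gradient spikes.** Call a smooth, bounded, positive scalar input $g_1$ *fast* if

- $|\dot g_1|\lesssim v_1$ and $\int_0^\infty g_1v_1<\infty$;
- there are intervals $I_k=[t_k,t_k+\tau_k]$ with $t_k\to\infty$, $\tau_k\to0$ and $\int_{I_k}v_1\ge\delta_0$, for a fixed $\delta_0>0$.

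Given such an input, pass to a subsequence with $t_1\ge1$, $t_{k+1}\ge t_k+10$ and $\tau_k\le8^{-k}$. Define
$$B=\sum_k2^{-k}\operatorname{sech}\big(\gamma_0(t-t_k)\big),\qquad g_2=B(2+\sin t)+\sum_k\chi\Big(\delta_0^{-1}\int_{t_k}^tv_1\Big).$$
Then $|\dot B|\le\gamma_0B$, and every positive power of $B$ is integrable.

The $k$-th spike is supported in $I_k$. For $t\ge t_k$, it adds at most $C\tau_ke^{-\lambda_1(t-t_k)}$ to $\mu_2$. Thus $\mu_2\asymp B$ and $B^2\lesssim\nu_2\lesssim1$. It follows that $v_2\gtrsim B$ and $|\dot g_2|\lesssim v_1+v_2$, and that
$$\int g_2v_2\lesssim1+\int B^{2-2c}+\sum_k4^k\tau_k<\infty.$$
Set the remaining inputs to zero, and apply Lemma 3 with $\mathbf e=(\mathbf e_1+\mathbf e_2)/\sqrt2$. This gives a regular objective with $\limsup\|g\|\ge1$.

**Step 2: a fast input exists whenever (C1) fails.** There are four cases.

*(i) $c>\frac12$.* Take the carrier with $B=e^{-\gamma_0t}$. By (11), $v\to\infty$ and $gv$ is integrable.

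*(ii) $c=\frac12$ and $\lambda_8>0$.* Take $g=B(2+\sin t)$ with
$$B=\exp\Big(-\gamma_0t+\sum_{k\ge2}k\,\Theta\big(k(t-k^3)\big)\Big).$$
Then $e^{-\gamma_0t}\le B\le e^{-\gamma_0t+O(t^{2/3})}$, and $g$ and $\dot g$ are bounded. From $\dot B\ge-\gamma_0B$ we get $\mu\lesssim B$ and $n\lesssim B^2$, so $v\gtrsim1$. The carrier argument gives $\nu\gtrsim e^{-2\gamma_0t}$, so $gv\lesssim B^2e^{\gamma_0t}$ is integrable.

Let $t'=k^3+\frac1{4k}$, and suppose that $k(t-k^3)\in[\frac12,\frac34]$. For $s\in[t',t]$ we have $B(s)\lesssim B(t)e^{-k^2(t-s)}$. Therefore
$$n(t)\lesssim B(t')^2+\int_{t'}^tB^2\lesssim(e^{-k/2}+k^{-2})B(t)^2.$$
So $v\gtrsim k$ on an interval of length $1/(4k)$, and the input is fast.

In the remaining cases, $c\le\frac12$ and $\bar\lambda>0$. Moreover, either $c\rho>\ell$, or $c=\frac12$ and $\rho=2\ell$.

*(iii) $\ell>0$.* Prescribe $u=e^{-\sigma t}$ in (7). If $c\rho>\ell$, choose $\sigma$ with $\ell<2c\sigma<\min(c\rho,2\ell)$. Then
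$$\mu\asymp e^{-\ell t},\qquad \nu\asymp e^{-2\sigma t},\qquad v\asymp e^{(2c\sigma-\ell)t}.$$
If $c=\frac12$ and $\rho=2\ell$, choose $\sigma=\ell$. Then $\mu\asymp te^{-\ell t}$, $\nu\asymp te^{-2\ell t}$ and $v\asymp\sqrt t$. In both cases $g+|\dot g|\lesssim\mu$, $v\to\infty$, and $gv$ is integrable.

*(iv) $\ell=0$.* Choose $q=e^{-\epsilon}<1$ with $\epsilon\Theta'\le\lambda_1/2$. Define $s_1=2$ and $s_{k+1}$ by
$$e^{c\rho(s_{k+1}-s_k-1)}=q^{-k(3/2-2c)}.$$
Prescribe $\mu=\exp\big(-\epsilon\sum_k\Theta(t-s_k)\big)$. Then $g\asymp\mu$, $|\dot g|\lesssim\mu\lesssim v$, and $u=\dot\mu/\lambda_2$.

The numbers $a_k=q^{-2k}n(s_k+1)$ satisfy
$$a_{k+1}=q^{-2}e^{-\rho(s_{k+1}-s_k)}a_k+a_*$$
for a constant $a_*>0$. Since $s_{k+1}-s_k\to\infty$, we have $a_k\to a_*$. On $[s_k+1,s_{k+1}]$ we have $u=0$ and $\mu=q^k$, so
$$v\asymp q^{-k/2}e^{-c\rho(s_{k+1}-t)}.$$
On the next unit interval, $v\lesssim q^{-k/2}$. Hence $\int gv\lesssim1+\sum_kq^{k/2}<\infty$. Intervals of length $q^{k/2}$ ending at $s_{k+1}$ show that the input is fast.

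**Step 3: (C1) holds and $\lambda_8<\theta_*\lambda_7$.** Now $\lambda_7>0$, so $\ell>0$ and Lemma 2 applies. For $\theta=\lambda_8/\lambda_7$, the functional $Q_\theta$ is unbounded below for some $\nu(0)$. By homogeneity, the same holds for $\nu(0)=1$. Lemma 2 gives a periodic input $g_2$ for which $g_2v_2$ has negative limiting mean.

Let $g_1=a>0$ be constant. Then $u_1\to\ell a/\lambda_1$, and $g_1v_1$ converges exponentially to $Ca^{2-2c}$, with $C>0$ independent of $a$. Choose $a$ so that the two means cancel. Lemma 3 applies with $\mathbf e=\mathbf e_1$, and $\|g\|\ge a$ at all times. ∎

### A.5 Proof of Theorem 2

**Upper bounds.** Global existence and the first row were proved in A.3. It suffices to prove integrability in the other rows, because
$$\min_{t\le T}\|g\|^p\le\frac2T\int_{T/2}^T\|g\|^p.$$

For the second row, fix $0<a<\min(\rho,\lambda_1)$. In each coordinate let $\dot N=-aN+g^2$, with $N(0)=1$. Cauchy–Schwarz gives $\mu^2\lesssim N$. Thus $\dot n\le-\rho n+C(g^2+N)$, and comparison gives $n\lesssim N$. By (10), $g^2N^{-c}$ is integrable. Moreover,
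$$\tfrac d{dt}N^{1-c}=(1-c)(g^2N^{-c}-aN^{1-c}),\qquad |g|^{2-2c}\le(1-c)g^2N^{-c}+cN^{1-c}.\tag{12}$$
The first relation shows that $N^{1-c}$ is integrable. The second then proves the claim.

For the last two rows, let $r=\frac{2-2c}{1-2c}$ if $c<\frac12$ and $c\rho<\ell$, and let $r=\infty$ otherwise. The tabulated $p$ satisfies $2<p<r$ and
$$\frac{2-c}{p}=\frac12+\frac1r.\tag{13}$$
By (10), $S\in L^1$ in every coordinate, so $\mu\in L^2\cap L^\infty$. Lemma 1 gives $\dot x\in L^r$, and hence $\dot g\in L^r$.

Fix a coordinate and put $X=1+\|g\|_{L^p(0,T)}$. Young's convolution inequality gives $\|\sqrt n\|_{L^p(0,T)}\lesssim X$. Integrate
$$\lambda_2|g|^p=\tfrac d{dt}\big(\mu g|g|^{p-2}\big)+\lambda_1\mu g|g|^{p-2}-(p-1)\mu|g|^{p-2}\dot g.$$
The first term contributes $O(1)$, and the second $O(X^{p-1})$. For the third, use $|\mu|\le S^{1/2}(\sqrt n)^c$ and Hölder's inequality with (13). This gives $O(X^{p-2+c})$. Thus $X^p\lesssim X^{p-1}$, and $X$ is bounded in $T$.

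**Lower bounds.** We may take $\gamma$ arbitrarily close to $1/p$. In each row we apply Lemma 3 with $\mathbf e=\mathbf e_1$.

For the first row, take $g_1=(1+t)^{-\gamma}$ with $\frac12<\gamma<1$. Then $\nu_1\asymp1$ and $v_1\asymp g_1$. For the second row, take the carrier with $B=(t+t_0)^{-\gamma}$ and $t_0$ large. In both cases $|\dot g_1|\lesssim v_1$, the product $g_1v_1$ is integrable, and $v_1$ is not.

For the last two rows, put $\sigma=\gamma p/r$, so that $0\le\sigma<\gamma<1$. Choose the first input as follows.

- If $r<\infty$, take the carrier with $B=(t+t_0)^{-\sigma/(1-2c)}$. Then $g_1v_1\asymp t^{-\gamma p}$.
- If $c=\frac12$, take the carrier with $B=e^{-\gamma_0t}$.
- If $c\rho=\ell$, take $u_1>0$ on $[0,2)$ and $u_1=0$ afterwards. Then $\mu_1\asymp e^{-\ell t}$ and $\nu_1\asymp e^{-\rho t}$.

In each case $v_1\asymp t^{-\sigma}$, $|\dot g_1|\lesssim v_1$ and $\int g_1v_1<\infty$. Next set
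$$(g_2,g_3)=t^{-\gamma}(\cos\varphi,\sin\varphi),\qquad \dot\varphi=t^{\gamma-\sigma}.$$
For $j=2,3$ we have $|\dot g_j|\lesssim t^{-\sigma}$. Integration by parts gives $|\mu_j|\lesssim t^{\sigma-2\gamma}=o(t^{-\gamma})$. Since $\dot\varphi\to\infty$, it follows that $\nu_j\asymp t^{-2\gamma}$ and that $\dot\nu_j/\nu_j$ is bounded.

By (13), $2\sigma=\gamma(4-2c-p)$. Therefore
$$S_j\lesssim t^{-\gamma p},\qquad |v_j|\lesssim t^{\sigma-(2-2c)\gamma}\le t^{-\sigma}.$$
As $\gamma p>1$, the identity in (6) shows that $\int_0^tg_jv_j$ is bounded. Lemma 3 applies, and $\|g(t)\|\gtrsim(1+t)^{-\gamma}$. ∎

### A.6 Proof of Theorem 3

Fix $a>0$ smaller than $\rho$, $\lambda_1$ and the exponential decay rate of $\dot\alpha$.

**(a)** By (6) and (9), $g_i^2\nu_i^{-c}$ and $\lambda_7S_i$ are integrable. So is $\frac d{dt}f(x(t))$, and $f(x(t))$ has a limit $f_\infty$. With $N_i$ as in A.5, define
$$V=\alpha(f-f_\infty)+\sum_i\Big(\frac{\lambda_7}{2\lambda_2}S_i+\epsilon N_i^{1-c}\Big)+Me^{-at},$$
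$$R=\sum_i\big(g_i^2\nu_i^{-c}+\lambda_7S_i+N_i^{1-c}\big)+e^{-at}.$$
For small $\epsilon$ and large $M$, (6) and (12) give
$$-\dot V\gtrsim R\gtrsim\|g\|^{2-2c}+\big|\tfrac d{dt}f(x(t))\big|.\tag{14}$$
Since $R$ is integrable and $f\to f_\infty$, the function $V$ decreases to $0$.

We use the Łojasiewicz inequality [12] in the following form. For an analytic $f$, a compact set and a level $f_\infty$, there is $\vartheta\in(0,1)$ such that $|f-f_\infty|^\vartheta\lesssim\|\nabla f\|$ at all points of the set where $f$ is close to $f_\infty$. Hence, for large $t$,
$$V\lesssim\|g\|^{1/\vartheta}+R.$$

If $c\ge\frac12$, then $1/\vartheta>2-2c$. As $g$ is bounded, $V\lesssim R$. So $V$ decays exponentially, and integrating (14) over $[t,\infty)$ proves the first claim.

If $c<\frac12$, increase $\vartheta<1$ until $\vartheta(2-2c)\ge1$. As $V$ is bounded, $V^{\vartheta(2-2c)}\lesssim R$. In each coordinate,
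$$h\lesssim N^{1/2-c}\le R^{1-\frac1{2-2c}}\lesssim-\dot V\,V^{-\vartheta},$$
so $h$ is integrable. By the last equation in (8), $hU^2$ is integrable, and hence so is $hU$. If $\kappa>0$, the inequality for $\dot w$ shows that $w$ is integrable. If $\lambda_7=\beta=0$, then $\bar\lambda=0$. In either case $v\in L^1$. The limit of $x(t)$ is critical by Theorem 1.

**(b)** Normalize $\inf f=0$, and now put
$$V=\alpha f+\frac{\lambda_7}{2\lambda_2}\sum_iS_i+Me^{-at},\qquad R=\sum_iS_i+e^{-at}.$$
For large $M$, we have $R\lesssim-\dot V$ and $\|g\|^2\lesssim V\lesssim\|g\|^2+R$. The envelope
$$E(t)=\sup_{s\le t}e^{-a(t-s)}V(s)$$
is nonincreasing, and variation of constants gives $n_i\lesssim E$.

By Lemma 1, $\dot x$ is bounded. Differentiating (3) gives $|\ddot x_i|\lesssim1+U_i^2$. Also,
$$\lambda_6\int_0^TU_i^2=\rho T+\log\frac{n_i(T)}{n_i(0)}\lesssim1+T.$$
The Hessian is bounded and Lipschitz, so $\int_0^T\|\ddot g\|\le C_1T$ for $T\ge1$. Call an integer $k\ge0$ *good* if $\int_k^{k+1}\|\ddot g\|\le2C_1$. At least half of the integers in every initial segment are good. It therefore suffices to find $\delta>0$ such that $E(k+1)\le(1-\delta)E(k)$ for all good $k$.

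Suppose that this fails at a good $k$, with $\delta$ small enough that $1-\delta>e^{-a/2}$. Write $E=E(k)$. The supremum defining $E(k+1)$ must then be attained at some $s\ge k+\frac12$. Hence
$$(1-\delta)E\le V\le E\quad\text{on }J=[k,k+\tfrac12],\qquad \int_JR\lesssim\delta E.$$
Let $J'$ be the middle half of $J$. For small $\delta$ we get $\int_{J'}\|g\|^2\gtrsim E$. Since $\|g\|\lesssim E^{1/2}$ and $\mu_i^2=S_i\nu_i^{1/2}$,
$$\int_{J'}\|g\|\gtrsim E^{1/2},\qquad \int_J\|\mu\|\lesssim\delta^{1/2}E^{3/4}.$$

Average $\lambda_2g=\dot\mu+\lambda_1\mu$ over $[t-\tau,t+\tau]$, where $\tau\le\frac18$. The average of $g$ differs from $g(t)$ by at most $C\tau\int_{t-\tau}^{t+\tau}\|\ddot g\|$. Integrating over $J'$ gives
$$\int_{J'}\|g\|\lesssim\tau^{-1}\int_J\|\mu\|+\tau^2.$$
The choice $\tau=\delta^{1/6}E^{1/4}$ yields $E^{1/2}\lesssim\delta^{1/3}E^{1/2}$. The constants do not depend on $k$ or $\delta$, so this is impossible for small $\delta$. ∎

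### A.7 Proofs of Corollaries 1–4

Corollary 1 is the case $\rho=0$ of Theorems 1 and 2.

In Corollary 2, $\rho=\lambda_5$ and $\ell=\lambda_1$. The stated conditions are (C1), and (C2) holds whenever they do.

For Corollary 3, we have $\ell=0$. Prescribe $\mu_1=(t+t_0)^{-3}$ with $t_0$ large. Then $g_1\asymp t^{-3}$, $\nu_1\asymp t^{-8}$ and $v_1\asymp t$. Let $(g_2,g_3)=(\cos t^2,\sin t^2)$. As in A.5, for $j=2,3$ we have $\mu_j=O(1/t)$, $\nu_j\asymp1$ and $S_j=O(t^{-2})$. By (6), $\int_0^tg\cdot v$ is bounded. Since $\|v\|+\|\dot g\|\lesssim t$, Lemma 3 applies with $\mathbf e=\mathbf e_1$.

For Corollary 4, $\rho$ is the smaller root of $(s-b_2)^2-b_3s$, and $\rho<b_2<\rho'$. Condition (C1) reads $\rho<2b_1$. This holds exactly when $b_2\le2b_1$ or $(b_2-2b_1)^2<2b_1b_3$, that is, when $b_2<2b_1+\sqrt{2b_1b_3}$.

Condition (C2) reads $b_2+b_3\le4b_1$. If it fails while (C1) holds, Proposition 1 gives $\theta_*>0=\lambda_8$, so Theorem 1(b) applies. The remaining claims follow from Theorems 2 and 3. ∎
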